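\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\smi}{\textsc{smi}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\MGS}{MGS}

\title{Regret-equal stable matchings without rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of finding a \emph{regret-equal} stable matching in the Stable Marriage problem with Incomplete lists (\smi), where preferences are strict. Such a matching brings the ranks of a worst-off man and a worst-off woman as close together as stability allows. Using the rotation poset, Cooper and Manlove proved that one can be found in $O(d_0nm)$ time. Here $n$ is the number of agents on each side, $m$ is the total length of the lists, and $d_0$ is the gap between the two ranks in the man-optimal stable matching. We give a short proof of this result through a different algorithm, which does nothing but run the Gale--Shapley Algorithm on truncated lists and compare the results. We then show that a change to one line lowers the running time to $O(nm)$.
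\end{abstract}

\section{Introduction}

\subsection{Background}

Stable matchings go back to Gale and Shapley \cite{GS62}. An instance $I$ of \smi\ has a set $U$ of $n$ men and a set $W$ of $n$ women, each of whom lists some agents of the other side in strict order of preference. The lists have total length $m$. A man and a woman who list each other form an \emph{acceptable pair}, and a \emph{matching} $M$ is a set of disjoint acceptable pairs. We write $M(x)$ for the partner of an assigned agent $x$. An acceptable pair \emph{blocks} $M$ if each of its members is unassigned or prefers the other to their partner, and $M$ is \emph{stable} if no pair blocks it. To avoid trivialities, we take it that $m\ge n$ and that some pair is acceptable.

Let $\rank(x,y)$ be the position of $y$ on the list of $x$. The \emph{man-degree} $d_U(M)$ is the maximum of $\rank(x,M(x))$ over assigned men $x$, and the \emph{woman-degree} $d_W(M)$ is the same maximum over assigned women. The \emph{score} of $M$ is
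\[
r(M)=|d_U(M)-d_W(M)|,
\]
and a stable matching of least score is \emph{regret-equal}. For the man-optimal stable matching $M_0$, put $a_0=d_U(M_0)$, $b_0=d_W(M_0)$ and $d_0=|a_0-b_0|$. Inside $O(\cdot)$, we read $d_0$ as $1$ if it is $0$.

Gusfield \cite{Gus87} showed how to minimise the larger of the two degrees in linear time. Cooper and Manlove \cite{CM20} proposed minimising their difference, and their main result is that this can be done in $O(d_0nm)$ time; see also Cooper's thesis \cite{Coo20}.\footnote{As we recall it, the thesis also gives an $O(n^4)$ algorithm that combines truncated lists with rotations. We have not checked this against its text, and nothing below depends on it.} More recently, Sheng and Yokoi \cite{SY26} minimised a different gap, that between the best-off and worst-off agents, using threshold tests on the rotation poset.

\subsection{Motivation}

Cooper and Manlove's Algorithm REDI arranges the possible pairs of degrees in columns, one for each man-degree. It eliminates rotations to move a chosen man into a column, and then eliminates further rotations to descend that column. The proof rests on the correspondence between stable matchings and closed sets of rotations. It has to show that the right column is entered, that it is entered at a suitable matching, and that the descent does not miss the optimum. The time bound is obtained by accounting for the eliminated rotations. Our aim is a proof that needs none of these steps.

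\subsection{Contribution}

We present the \emph{Regret-Equal Truncation Algorithm} (RET), and prove that it finds a regret-equal stable matching of any \smi\ instance in $O(d_0nm)$ time (Theorems~\ref{thm:correct} and~\ref{thm:time}). Thus we obtain the main result of \cite{CM20} by replacing REDI, rather than by analysing it again. The only result we use is the classical optimality property of the Gale--Shapley Algorithm.

The idea is to ask only whether the best score found so far can be beaten. Suppose that we seek a score of at most $k$, and have guessed a worst-off man and his rank $a$. The woman-degree must then lie between $a-k$ and $a+k$. The upper bound can be imposed by truncating the women's lists. The lower bound need not be imposed at all: the Gale--Shapley Algorithm gives the women their worst stable outcome, so it meets this bound whenever that is possible. One run therefore either improves the score or disposes of the guess.

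With Conway's lattice theorem as a second ingredient, we also reduce the time to $O(nm)$ (Theorem~\ref{thm:fast}). For regret-equal stable matchings, this answers the question in \cite{CM20} of whether the bound can be improved. In terms of $n$ alone, it falls from $O(n^4)$ to $O(n^3)$.

Several of our tools are borrowed. Guessing a worst-off man, and comparing an optimal matching with one that all men weakly prefer, both come from \cite{CM20}. Truncation is a standard device \cite{GI89}, and deletions like ours appear in \cite[Sections 3.3 and 4]{CM20} for related problems. Garg \cite{Gar18} computes man-optimal stable matchings under side constraints in a general framework. Testing each candidate against the best value so far is familiar in optimisation (see, e.g., \cite{Cha99}). The resumption of proposals in Section~\ref{sec:fast} follows McVitie and Wilson \cite{MW71} and Gusfield \cite{Gus87}. What we add is the one-run test above and its use to obtain the two time bounds.

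\subsection{Structure of the paper}

Section~\ref{sec:structure} states the two classical facts that we use. Section~\ref{sec:ret} describes RET and contains the whole proof of the $O(d_0nm)$ bound. Section~\ref{sec:fast} gives the faster version, and Section~\ref{sec:future} mentions what remains open.

\section{Structure of stable matchings}
\label{sec:structure}

For matchings $N$ and $M$, write $N\preceq M$ if they assign the same agents, every assigned man weakly prefers $N$, and every assigned woman weakly prefers $M$. In that case $d_U(N)\le d_U(M)$ and $d_W(N)\ge d_W(M)$.

In the Man-oriented Gale--Shapley Algorithm (MGS), any free man who has not exhausted his list proposes to the next woman on it, until no such man remains. At all times, each woman holds the best man on her list who has proposed to her, if there is one. A man is free when nobody holds him.

\begin{fact}[\cite{GS62,MW71,GS85}]
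\label{fact:gs}
On any \smi\ instance $I$, and with any order of proposals, MGS runs in $O(m)$ time and returns a stable matching $\MGS(I)$ such that $\MGS(I)\preceq M$ for every stable matching $M$ of $I$.
\end{fact}

Thus $M_0=\MGS(I)$. The next fact is needed only in Section~\ref{sec:fast}. Both can be found in \cite[Chapter 1]{GI89}.

\begin{fact}[Conway; see \cite{Knu76}]
\label{fact:join}
Let $A$ and $B$ be stable matchings of an \smi\ instance. Giving each assigned man the worse of his two partners yields a stable matching $A\vee B$, in which each assigned woman has the better of her two partners.
\end{fact}

\section{Algorithm to find a regret-equal stable matching by truncation}
\label{sec:ret}

\subsection{Description of the algorithm}

Let $W_0$ be the set of women assigned in $M_0$. Call a matching \emph{full} if the women it assigns are exactly those of $W_0$. By Fact~\ref{fact:gs}, every stable matching of $I$ is full.

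For a man $u$ and integers $a\ge1$ and $b\ge0$, the instance $I(u,a,b)$ is obtained from $I$ by letting each woman $w\in W_0$ shorten her list as follows.
\begin{description}
\item[Rule 1.] She deletes every man whose rank on her list exceeds $b$.
\item[Rule 2.] If $(u,w)$ is acceptable in $I$ and $\rank(u,w)<a$, she deletes $u$ and every man after him.
\end{description}
Each woman prefers every man she keeps to every man she deletes. The men's lists are left as they are, so no remaining entry of any list changes its rank.

Algorithm RET is shown as Algorithm~\ref{alg:ret}, where $\ell(u)$ is the length of $u$'s list. We call one pass through the repeat loop a \emph{trial}. A trial \emph{succeeds} if it updates $M_{opt}$, and \emph{fails} otherwise.

\begin{algorithm}[ht]
\caption{RET$(I)$, which computes a regret-equal stable matching of $I$.}
\label{alg:ret}
\begin{algorithmic}[1]
\State $M_0\gets\MGS(I)$; \ $M_{opt}\gets M_0$
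\ForAll{men $u$ and integers $a\le\ell(u)$ with $a_0\le a<b_0+d_0$}
  \Repeat
    \State $k\gets r(M_{opt})-1$
    \State $N\gets\MGS(I(u,a,a+k))$ \label{line:run}
    \If{$N$ is full and $r(N)\le k$}
      \State $M_{opt}\gets N$
    \EndIf
  \Until{the trial fails}
\EndFor
\State \Return $M_{opt}$
\end{algorithmic}
\end{algorithm}

\subsection{Correctness proof and time complexity}

\begin{proposition}
\label{prop:trunc}
Let $N=\MGS(I(u,a,b))$.
\begin{enumerate}
\item[(i)] If $N$ is full, then it is stable in $I$.
\item[(ii)] If $M$ is a stable matching of $I$ that assigns $u$, with $\rank(u,M(u))\ge a$ and $d_W(M)\le b$, then $N$ is full and
\begin{equation}
\label{eq:three}
N\preceq M,\qquad \rank(u,N(u))\ge a,\qquad d_W(N)\le b.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Only a deleted pair could block $N$ in $I$. The woman of such a pair is in $W_0$, so she has a partner in $N$, and she prefers him to every man she deleted.

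(ii) Rule 1 deletes no pair of $M$, as $d_W(M)\le b$. Nor does Rule 2: if it applies to $w$, then $u$ prefers $w$ to $M(u)$, so by stability $w$ prefers $M(w)$ to $u$. Deletions create no blocking pairs, so $M$ is stable in $I(u,a,b)$, and Fact~\ref{fact:gs} gives $N\preceq M$. In particular, $N$ is full and assigns $u$. Every pair of $N$ has therefore survived both rules, which gives the two inequalities.
\end{proof}

\begin{theorem}
\label{thm:correct}
On every instance $I$ of \smi, RET returns a regret-equal stable matching.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:trunc}(i), $M_{opt}$ is always stable. Its score starts at $d_0$ and drops with each success, so the algorithm halts.

Suppose that some stable matching $M$ has a smaller score than the output. Let $a=d_U(M)$, and let $u$ be a man with $\rank(u,M(u))=a$. Then $a\le\ell(u)$, and since $M_0\preceq M$,
\[
a_0\le a\le d_W(M)+r(M)<b_0+d_0.
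\]
So the algorithm considers $(u,a)$. In the last trial for $(u,a)$ we have $k\ge r(M)$, because the score of $M_{opt}$ never rises. Hence $a-k\le d_W(M)\le a+k$. By Proposition~\ref{prop:trunc}(ii), the matching $N$ of this trial is full and satisfies \eqref{eq:three} with $b=a+k$. Therefore
\begin{gather*}
a\le\rank(u,N(u))\le d_U(N)\le d_U(M)=a,\\
a-k\le d_W(M)\le d_W(N)\le a+k.
\end{gather*}
Thus $r(N)\le k$ and the trial succeeds. This is a contradiction, since the last trial for $(u,a)$ fails.
\end{proof}

\begin{theorem}
\label{thm:time}
On every instance of \smi, RET makes at most $d_0+\min\{2d_0n,m\}$ trials and runs in $O(d_0nm)$ time.
\end{theorem}

\begin{proof}
At most $d_0$ trials succeed, and exactly one fails for each $(u,a)$ considered. For each man $u$, the number of values of $a$ is at most $b_0+d_0-a_0\le2d_0$, and also at most $\ell(u)$. This gives the count. The first line, and each trial, takes $O(m)$ time.
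\end{proof}

\section{Algorithm to find a regret-equal stable matching in $O(nm)$ time}
\label{sec:fast}

Trials become cheaper if the two rules are applied separately and in advance. Put
\[
A_{u,a}=\MGS(I(u,a,n)),\qquad B_b=\MGS(I(u,1,b)).
\]
Only Rule 2 acts in the first instance. Only Rule 1 acts in the second, so $B_b$ does not depend on $u$. Let RET$^+$ be RET with Line~\ref{line:run} replaced by the following step:
\begin{quote}
If $A_{u,a}$ and $B_{a+k}$ are both full, set $N\gets A_{u,a}\vee B_{a+k}$. Otherwise the trial fails.
\end{quote}

\begin{theorem}
\label{thm:fast}
On every instance of \smi, RET$^+$ returns a regret-equal stable matching, and it can be implemented in $O(nm)$ time.
\end{theorem}

\begin{proof}
\emph{Correctness.} Whenever $N$ is formed, it is stable in $I$ by Proposition~\ref{prop:trunc}(i) and Fact~\ref{fact:join}, and hence full. Take $M$, $u$, $a$ and $k$ as in the proof of Theorem~\ref{thm:correct}. By Proposition~\ref{prop:trunc}(ii), the matchings $A=A_{u,a}$ and $B=B_{a+k}$ are full, with $A\preceq M$ and $B\preceq M$. Hence $N\preceq M$. Moreover,
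\[
\rank(u,N(u))\ge\rank(u,A(u))\ge a,\qquad d_W(N)\le d_W(B)\le a+k.
\]
So \eqref{eq:three} holds with $b=a+k$, and the rest of that proof is unchanged.

\emph{Time.} As before, there are at most $d_0+m\le2m$ trials. Each takes $O(n)$ time once the matchings $A_{u,a}$ and $B_b$ are stored with their ranks. We need $B_b$ only for $0\le b\le2n$, and these runs of MGS take $O(nm)$ time in all.

It remains to compute $A_{u,1},\dots,A_{u,\ell(u)}$ for each man $u$. Passing from $I(u,a,n)$ to $I(u,a+1,n)$ removes a tail, possibly empty, from the list of one woman $w$, namely the $a$th choice of $u$. Imagine replaying in the new instance all the proposals made so far. After each proposal, $w$ holds the same man as before or nobody, because if he has been deleted then so has every worse man. Nothing changes for the other women. So each proposer is still free when his turn comes, and the proposals form a valid start of a run of MGS on the new instance.

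We may therefore obtain $A_{u,a+1}$ from $A_{u,a}$ by shortening $w$'s list, freeing her partner if he has been deleted, and resuming MGS. No deletion or proposal is repeated, so the whole sequence for $u$ takes $O(m)$ time, plus $O(n\,\ell(u))$ time to store the matchings. Summing over $u$ gives $O(nm)$.
\end{proof}

\section{Future work}
\label{sec:future}

We have shown that a regret-equal stable matching in \smi\ can be found without rotations, and in $O(nm)$ time. A factor of $n$ still separates this from the linear bound for minimising the larger degree \cite{Gus87}, and we do not know whether it can be removed. We have run no experiments, so it also remains to be seen whether the output of RET does as well on other fairness measures as that of REDI does in \cite{CM20}.

\end{document}
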